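# Orthogonal regularizers on horizontal matrices: what does one kernel vector tell us?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix $\mathbf W\in\mathbb R^{n\times p}$ with $n<p$ cannot have orthonormal columns, so the effect of penalizing $\mathbf W^\top\mathbf W-\mathbf I_p$ depends on the norm used. Massart classified the minimizers for the Frobenius and spectral norms and, when $n=p-1$, for the entrywise $l^1$ and $l^\infty$ norms. We give a short, self-contained proof of this classification.**

**Both entrywise cases follow by reading the equation $\mathbf W^\top\mathbf W\mathbf v=\mathbf 0$ at a largest coordinate of $\mathbf v$. This replaces the singular value decomposition, the Eckart–Young theorem and a result on low-rank factorizations. The same argument settles the $l^1$ case for all $n<p$, which Massart left open, and restores a choice of column signs missing from the published $l^\infty$ statement.**

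## I. Introduction

The weight matrices of a neural network are often pushed towards orthogonality by a penalty added to the training loss [1], [2]. A layer with fewer outputs than inputs has a horizontal weight matrix, on which a penalty for non-orthonormal columns never vanishes. Massart [3] asked which matrices the usual penalties then favor, and showed that the answers differ markedly. This paper gives a simpler proof of that classification.

### A. Mathematical formulation

Let $\mathbf W\in\mathbb R^{n\times p}$ have columns $\mathbf w_1,\dots,\mathbf w_p$, with $1\le n<p$ unless stated otherwise. Set

$$\mathbf E=\mathbf I_p-\mathbf W^\top\mathbf W,\qquad\text{so that}\qquad E_{ij}=\delta_{ij}-\mathbf w_i^\top\mathbf w_j .$$

We write $\|\mathbf E\|_1=\sum_{i,j}|E_{ij}|$ and $\|\mathbf E\|_\infty=\max_{i,j}|E_{ij}|$ for the entrywise norms, $\|\mathbf E\|_{\rm F}$ for the Frobenius norm, and $\|\mathbf E\|_2$ for the spectral norm. Vectors carry the Euclidean norm $\|\cdot\|$. Table I lists the regularizers, each of which is minimized over all of $\mathbb R^{n\times p}$.

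TABLE I: The regularizers compared in [3].

| Name | Value at $\mathbf W$ |
|---|---|
| SO [1] | $\Vert\mathbf E\Vert_{\rm F}^2$ |
| DSO [1] | $\frac12\left(\Vert\mathbf E\Vert_{\rm F}^2+\Vert\mathbf I_n-\mathbf W\mathbf W^\top\Vert_{\rm F}^2\right)$ |
| $\mathrm{Orth}_{l^1}$ [2] | $\Vert\mathbf E\Vert_1^2$ |
| SRIP [1] | $\Vert\mathbf E\Vert_2$ |
| MC [1] | $\Vert\mathbf E\Vert_\infty$ |

### B. Arguments available in the literature

The only proof of the classification known to us is the one in [3]. It reduces both entrywise norms to the Frobenius norm. For $l^1$, it first optimizes over the SO minimizers, parametrized by the singular value decomposition, and then excludes all other matrices by the Eckart–Young theorem. For $l^\infty$, it uses Eckart–Young again, leaves the equality case to the reader, and recovers $\mathbf W$ from $\mathbf W^\top\mathbf W$ by a cited factorization result.

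The ideas we use instead are classical. Looking at a largest coordinate of a kernel vector is the standard proof of Gershgorin's theorem; see the introduction of [4]. Our count of rows is a form of the fact that an eigenvalue of geometric multiplicity $k$ lies in at least $k$ Gershgorin discs [5], and is close to the spark bound of Donoho and Elad [6]. Passing equality from one row to all the others is as in Taussky's treatment of diagonal dominance [7].

Two further works are related. Pinkus [8] studies best low-rank approximation of totally positive matrices in the entrywise $l^1$ norm. Fickus, Jasper, King and Mixon [9] relate equality in the spark bound, for equiangular tight frames, to regular simplices. They also describe a simplex as the complement of a row of unimodular scalars, as we do in Section II-D. None of these results is assumed below.

### C. Contributions

The main result of [3] consists of its statements II.1–II.6. We prove it in the following form.

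- SO and DSO differ by a constant. Their minimizers are the matrices with orthonormal rows (Proposition II.2).
- The minimizers of $\mathrm{Orth}_{l^1}$ are the matrices with $n$ orthonormal columns and $p-n$ zero columns (Proposition II.3). In [3] this is proved only for $n=p-1$.
- The minimizers of SRIP are the matrices with no singular value above $\sqrt2$ (Proposition II.4).
- For $n=p-1$, the minimizers of MC are the matrices whose columns are, up to signs, the vertices of a centered regular simplex of circumradius $\sqrt{n/p}$ (Propositions II.5 and II.6). The signs are omitted in [3], and the statement is false without them.

The simplification lies in the second and fourth items, which account for most of the work in [3]. The other two were already short. For the first we keep the trace computation of [3], and for the third we only remove the singular value decomposition.

## II. Comparison of the regularizers

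Since $n<p$, the kernel of $\mathbf W$ contains a nonzero vector, which we may scale as in the following lemma.

**Lemma II.1.** *Let $\mathbf W\mathbf v=\mathbf 0$ and $\max_j|v_j|=1$. Then $\mathbf E\mathbf v=\mathbf v$, and every index $i$ with $|v_i|=1$ satisfies*

$$\sum_{j=1}^p v_iE_{ij}v_j=1. \tag{1}$$

*Proof.* We have $\mathbf E\mathbf v=\mathbf v-\mathbf W^\top\mathbf W\mathbf v=\mathbf v$. Multiply the $i$th coordinate by $v_i$. □

### A. The Frobenius norm

**Proposition II.2.** *For $\mathbf W\in\mathbb R^{n\times p}$ of any shape,*

$$\|\mathbf I_p-\mathbf W^\top\mathbf W\|_{\rm F}^2-p=\|\mathbf I_n-\mathbf W\mathbf W^\top\|_{\rm F}^2-n .$$

*Hence SO and DSO differ by the constant $(p-n)/2$ and have the same gradient. If $n<p$, both are minimized exactly when $\mathbf W\mathbf W^\top=\mathbf I_n$, that is, when all $n$ singular values of $\mathbf W$ equal one.*

*Proof.* By cyclicity of the trace, both sides expand to $\operatorname{Tr}\big((\mathbf W^\top\mathbf W)^2\big)-2\operatorname{Tr}(\mathbf W^\top\mathbf W)$. For $n<p$, the norm on the right can vanish, and does so exactly when the rows are orthonormal. □

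### B. The entrywise $l^1$ norm

Here it suffices to count rows.

**Proposition II.3.** *Let $n<p$. Then $\|\mathbf E\|_1\ge p-n$. Equality holds, so that $\mathbf W$ minimizes $\mathrm{Orth}_{l^1}$, if and only if $n$ columns of $\mathbf W$ are orthonormal and the others are zero.*

*Proof.* Any $n+1$ columns of $\mathbf W$ are linearly dependent, so the vector $\mathbf v$ of Lemma II.1 can be chosen with support in any given set of $n+1$ indices. By (1), each such set contains an index $i$ with $\sum_j|E_{ij}|\ge1$. Thus at most $n$ rows of $\mathbf E$ have $l^1$ norm below one. Some $p-n$ rows therefore have $l^1$ norm at least one, and $\|\mathbf E\|_1\ge p-n$.

If equality holds, the other $n$ rows of $\mathbf E$ vanish. A vanishing $i$th row means that $\mathbf w_i$ is a unit vector orthogonal to all other columns. So $n$ columns form an orthonormal basis of $\mathbb R^n$, and the remaining columns, being orthogonal to this basis, are zero. Conversely, for such a $\mathbf W$, the matrix $\mathbf E$ is diagonal with $p-n$ ones and $n$ zeros. □

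For $n=p-1$, these are the matrices with orthonormal rows and a zero column, say the $k$th. This is the family of [3, Prop. II.3], written there as $\mathbf U(\mathbf I_n\ \ \mathbf 0)\mathbf V^\top$ with $\mathbf U,\mathbf V$ orthogonal and the last column of $\mathbf V$ equal to the canonical vector $\mathbf e_k$. To obtain that form, take $\mathbf U=\mathbf I_n$ and $\mathbf V=(\mathbf W^\top\ \ \mathbf e_k)$.

### C. The spectral norm

**Proposition II.4.** *Let $n<p$. The minimum of SRIP is $1$. It is attained if and only if all singular values of $\mathbf W$ lie in $[0,\sqrt2]$.*

*Proof.* From $\mathbf E\mathbf v=\mathbf v$ we get $\|\mathbf E\|_2\ge1$. Since $\mathbf E$ is symmetric,

$$\|\mathbf E\|_2=\max_{\|\mathbf x\|=1}|\mathbf x^\top\mathbf E\mathbf x|=\max_{\|\mathbf x\|=1}\big|1-\|\mathbf W\mathbf x\|^2\big| .$$

This is at most one exactly when $\|\mathbf W\|_2\le\sqrt2$. □

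### D. The entrywise $l^\infty$ norm

Equation (1) gives the lower bound and its equality case together.

**Proposition II.5.** *Let $n=p-1$. The minimum of MC is $1/p$. It is attained if and only if the rows of $\mathbf W$ form an orthonormal basis of the hyperplane $\mathbf v^\perp$ for some $\mathbf v\in\{-1,1\}^p$.*

*Proof.* Suppose that $\|\mathbf E\|_\infty\le1/p$, and take $\mathbf v$ and $i$ as in Lemma II.1. The $p$ terms of (1) are each at most $1/p$ and sum to one, so they all equal $1/p$. This forces $|v_j|=1$ for every $j$. The same reasoning then applies to every index $i$, and gives $E_{ij}=v_iv_j/p$ for all $i,j$. In other words,

$$\mathbf W^\top\mathbf W+\tfrac1p\,\mathbf v\mathbf v^\top=\mathbf I_p\qquad\text{with }\mathbf v\in\{-1,1\}^p. \tag{2}$$

Conversely, (2) implies $\|\mathbf E\|_\infty=1/p$, so no smaller value occurs.

Finally, (2) says that appending the row $\mathbf v^\top/\sqrt p$ to $\mathbf W$ produces a square orthogonal matrix. This holds exactly when the rows of $\mathbf W$ form an orthonormal basis of $\mathbf v^\perp$, and such bases exist. □

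This determines all minimizers. To recover the explicit formula of [3], we only have to choose a basis. As in [3], define $\mathbf M\in\mathbb R^{n\times p}$ row by row through

$$M_{ij}=0\ \ (j<i),\qquad M_{ii}=\Big(1-\sum_{k<i}M_{ki}^2\Big)^{1/2},\qquad M_{ij}=-\frac{M_{ii}}{p-i}\ \ (j>i). \tag{3}$$

**Proposition II.6.** *Let $n=p-1$. The minimizers of MC are exactly the matrices*

$$\mathbf W=\sqrt{n/p}\;\mathbf Q\mathbf M\mathbf S,$$

*where $\mathbf Q\in\mathbb R^{n\times n}$ is orthogonal and $\mathbf S\in\mathbb R^{p\times p}$ is diagonal with diagonal entries $\pm1$. In particular, $\sqrt{n/p}\,\mathbf M$ is a minimizer.*

*Proof.* Let $\mathbf H\in\mathbb R^{n\times p}$ be the classical Helmert matrix, whose $i$th row is

$$(\underbrace{0,\dots,0}_{i-1},\ p-i,\ \underbrace{-1,\dots,-1}_{p-i})$$

divided by its length. Each row sums to zero and is constant on the support of every later row. The rows thus form an orthonormal basis of $(1,\dots,1)^\perp$. For $\mathbf v\in\{-1,1\}^p$ and $\mathbf S=\operatorname{diag}(\mathbf v)$, the rows of $\mathbf H\mathbf S$ then form an orthonormal basis of $\mathbf v^\perp$. Orthonormal bases of a subspace differ by an orthogonal matrix, so the minimizers are exactly the matrices $\mathbf Q\mathbf H\mathbf S$.

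By (2), the columns of $\mathbf H$ have squared norm $1-1/p=n/p$. Hence $\sqrt{p/n}\,\mathbf H$ has unit columns and a positive diagonal. It obeys the first and last rules of (3) by its definition, and the middle rule because of these two properties. It therefore equals $\mathbf M$. □

*Geometric interpretation:* By (2), the columns of $\mathbf M$ are unit vectors with pairwise inner products $-1/n$. They sum to zero, so they are the vertices of a centered regular simplex.

*The signs are necessary:* Proposition II.6 of [3] is stated without $\mathbf S$. However, negating a column of $\mathbf W$ leaves every $|E_{ij}|$ unchanged. For example, when $n=1$ and $p=2$ we have $\mathbf M=(1,\,-1)$, and the minimizer $(1,\,1)/\sqrt2$ is not of the form $\pm\mathbf M/\sqrt2$. The formula without $\mathbf S$ describes exactly those minimizers whose columns sum to zero.

## III. Interpretation of the minimizers

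Write $\mathcal M_{\mathcal R}$ for the set of minimizers of a regularizer $\mathcal R$. For all $n<p$, Section II gives

$$\mathcal M_{\mathrm{Orth}_{l^1}}\subsetneq\mathcal M_{\rm SO}=\mathcal M_{\rm DSO}\subsetneq\mathcal M_{\rm SRIP}.$$

The first inclusion is strict because a matrix with orthonormal rows can have $(1,\dots,1)/\sqrt p$ as a row. The second is strict because $\mathbf 0\in\mathcal M_{\rm SRIP}$.

For $n=p-1$, Proposition II.5 also gives $\mathcal M_{\rm MC}\subset\mathcal M_{\rm SO}$. In this case, then, the two sets are not disjoint, contrary to a remark in [3, Sec. I-C]. Both entrywise norms select matrices with orthonormal rows, and they differ only in the kernel. The $l^1$ norm requires it to be a coordinate axis, while the $l^\infty$ norm requires it to be a main diagonal of the cube $[-1,1]^p$.

Finally, consider a widening layer with weights $\mathbf W\in\mathbb R^{d_l\times d_{l-1}}$, $d_l>d_{l-1}$, and the penalty $\|\mathbf W\mathbf W^\top-\mathbf I_{d_l}\|_1^2$. Proposition II.3, applied to $\mathbf W^\top$, shows that every minimizer has exactly $d_l-d_{l-1}$ zero rows. For the $160\times16$ layer in the experiments of [3], this means $144$ zero rows. The statement concerns the penalty alone rather than the full training objective, but it is consistent with the sparsification reported there.

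## IV. Conclusion

One coordinate of the equation $\mathbf E\mathbf v=\mathbf v$ determines the minimizers of both entrywise regularizers. Counting the rows to which it applies solves the $l^1$ problem for every horizontal shape, and comparing its $p$ terms solves the $l^\infty$ problem for $n=p-1$. Together with the short Frobenius and spectral arguments, this proves the whole classification of [3], with its $l^\infty$ part corrected. Like [3], we do not treat the MC regularizer for $n<p-1$.
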